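# The Subproblem Complexity of Variational Inequalities with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavdarova et al. (2024) showed that the ACVI method reaches gap $O(1/\sqrt K)$ on a constrained monotone variational inequality after solving $K$ unconstrained, regularized subproblems, with no Lipschitz assumption. We ask how many such subproblems are really needed when the penalty may be a matrix. For $m$ linear inequalities in dimension $n$, we prove that $O(n^2\log(m\log\frac1\varepsilon))$ subproblems give a feasible point of gap $\varepsilon$, for every normalized continuous monotone operator. Convergence is therefore globally doubly exponential, with no smoothness, strong monotonicity or nondegeneracy. This improves exponentially on the $\log\frac1\varepsilon$ dependence of cutting-plane and path-following methods. We then determine the cost of curvature. For convex quadratic constraints, the optimal dependence on the accuracy is $\sqrt{\log(1/\varepsilon)}$, up to powers of $\log\log\frac1\varepsilon$. For convex constraints with Lipschitz gradients, it is $\log\frac1\varepsilon$. The lower bounds hold in the plane and for randomized methods. All bounds count subproblem solves, not arithmetic operations.

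## 1 Introduction

Given a continuous monotone map $F$ and a compact convex set $\mathcal C=\{x:\varphi_i(x)\le0,\ i\in[m]\}$, the variational inequality (VI) asks for $x^\star\in\mathcal C$ such that
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in\mathcal C. \tag{cVI}$$
Convex minimization, convex–concave games and monotone equilibrium problems all take this form.

The ACVI method of Yang et al. (2023) separates the operator from the inequalities. It treats the inequalities with a logarithmic barrier, and it accesses $F$ only by solving
$$F(x)+Hx=g, \tag{Sub}$$
where $H=\beta I$ is the penalty. Chavdarova et al. (2024) proved that $K$ such solves give gap $O(1/\sqrt K)$, however irregular $F$ is. Their result suggests viewing (Sub) as the unit of work. The number of solves then measures how much harder a constrained equilibrium problem is than an unconstrained one. Two questions follow:

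- *How few subproblems suffice when nothing beyond continuity and monotonicity is known about $F$?*
- *If the smoothness of the operator does not govern this number, what does?*

We answer both for the dependence on the accuracy. Let $W\approx\log(1/\varepsilon)$ be the number of digits requested, as defined in §2. The answer depends on the shape of the constraints.

| Inequality constraints | Solves sufficient | Solves necessary |
|---|---|---|
| Linear, scalar penalties only | $O(nW)$ | $\Omega(W)$ |
| Linear | $O(n^2\log(mW))$ | $\Omega(\log W)$ to reach the central path |
| Convex quadratic | $O(m^5\sqrt W\log^3(mW))$ | $\Omega(\sqrt W)$ |
| Convex with Lipschitz gradients | $O(nW)$ | $\Omega(W)$ |

The $O(nW)$ entries follow from standard cutting-plane arguments. To our knowledge, all the other entries are new.

The linear case rests on the following observation. If the slacks of a central-path point are known to relative precision $1/\mathrm{poly}(m)$, one subproblem finishes the job. Describing the slacks to that precision takes only $O(n\log(mW))$ bits. We show that two solves, with a suitable penalty for each constraint, rule out a $1/(n+2)$ fraction of the remaining descriptions. The method never follows the central path.

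Our contributions are:

- A doubly exponential rate for all continuous monotone VIs over polytopes (Theorem 3.1). Scalar penalties cannot achieve it, and it is optimal for locating the central path (Theorem 3.2).
- Nearly matching upper and lower bounds of order $\sqrt{\log(1/\varepsilon)}$ for convex quadratic constraints. The upper bound does not depend on the dimension (Theorem 4.1).
- A planar set with smooth constraints on which no method converges faster than linearly (Theorem 4.2).

### 1.1 Related Works

**Dimension-free methods.** With resolvent access, anchoring gives the optimal dimension-free residual rate $O(1/K)$ (Kim, 2021; Park & Ryu, 2022). Zhang et al. (2024) and Wu et al. (2026) handle functional constraints using operator evaluations, with complexity polynomial in $1/\varepsilon$.

**Cutting-plane methods.** Bounds polynomial in the dimension and in $\log(1/\varepsilon)$ go back to Lüthi (1985) for VIs and Huang et al. (1999) for Euclidean fixed-point problems. Soleymani, Farina & Jaillet (2026) give a recent resolvent-based ellipsoid method.

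**Interior point methods.** Path following takes $O(\sqrt m\log\frac1\varepsilon)$ Newton steps for operators compatible with the barrier (Nesterov & Nemirovskii, 1994, Chapter 7). Its superlinear convergence results are local and need regularity (Ralph & Wright, 2000). Following the central path can take exponentially many steps even for linear programs (Allamigeon et al., 2018). Recently announced strongly polynomial algorithms for linear programming (see arXiv:2612.15390) work with explicit linear data, whereas our operator is a nonlinear black box.

**Sources of the techniques.** The idea of eliminating candidates from a nonconvex set with a generalized centerpoint comes from Chen et al. (2024) and Haslebacher et al. (2025), who study contractions. The centerpoint theorem we use is Greenberg's (1979) theorem on majority voting. The candidate set uses a maximum-determinant basis, as in barycentric spanners (Awerbuch & Kleinberg, 2008). The local step for quadratic constraints is a prox-linear step (Fletcher, 1982). The lower bounds combine Minty's (1962) parametrization with nested hard regions in the style of Nemirovski & Yudin (1983).

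## 2 Preliminaries

**Notation.** We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_Q^2=x^\top Qx$. The product $\odot$, quotients and inequalities of vectors are coordinatewise.

**Problem.** Linear equality constraints are removed by parametrizing their solution space. Thus $F:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $\langle F(x)-F(x'),x-x'\rangle\ge0$ everywhere, which is the monotonicity assumption of Chavdarova et al. (2024). The $\varphi_i$ are convex and $C^1$, and a strictly feasible point is known. After translating and rescaling,
$$\varphi_i(0)=-1,\qquad \mathcal C\subseteq\{\|x\|\le1\},\qquad \|F(0)\|\le1 .$$
Let $\kappa\ge2$ bound every $\|\nabla\varphi_i\|$ on the unit ball. For a target accuracy $\varepsilon\in(0,1]$, put
$$W=2+\log(m\kappa/\varepsilon).$$
The abstract suppresses $\kappa$. The slack vector is $s(x)=-\varphi(x)$.

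**Definition 2.1 (gap function).** $\mathcal G(x)=\max_{z\in\mathcal C}\langle F(x),x-z\rangle$.

**Definition 2.2 (central point).** For $\mu>0$, a central point is an $x^\mu$ with $s^\mu=s(x^\mu)>0$ and $F(x^\mu)+\sum_i\lambda_i^\mu\nabla\varphi_i(x^\mu)=0$, where $\lambda^\mu=\mu/s^\mu$.

**Definition 2.3 (method).** A *solve* takes a symmetric matrix $H\succ0$ and a vector $g$, and returns the unique solution of (Sub). A *method* knows the constraints, chooses its solves adaptively, and outputs a point. Computation that does not involve $F$ is not counted.

**Definition 2.4 (unavoidable gap).** Gap $\gamma_K$ is *unavoidable* on $\mathcal C$ if the following holds for every $K\ge1$ and every randomized method making $K$ solves. For some admissible $F$, with probability at least $1/2$, the output is infeasible or has gap at least $\gamma_K$.

We describe hard sets in convenient coordinates. A fixed translation and rescaling normalizes them and changes gaps by a constant factor.

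## 3 Convergence for Linear Inequality Constraints

### 3.1 A doubly exponential rate

Let $s(x)=\mathbf 1-Ax$. Compactness implies that $A$ has rank $n$. Let $\mathcal L=\operatorname{span}\{\mathbf 1\}+\operatorname{range}A$. For a positive $d\in\mathcal L$ and $\rho\ge1$, solve
$$F(x)+\mu A^\top\Big(\frac{2\rho}{d}-\frac{s(x)}{d\odot d}\Big)=0,\qquad\text{and set}\quad v=\frac{s(x)}d-\rho\mathbf 1. \tag{1}$$
This is (Sub) with $H=\mu A^\top\operatorname{diag}(d)^{-2}A$. In ACVI's terms, constraint $i$ has its own penalty $\mu/d_i^2$.

Set $\mu=\varepsilon/m$ and $\theta=1/(2000m^{3/2})$. A *candidate* is a positive vector $s(y)$ such that some $n$ constraints with linearly independent rows have their slacks in the grid
$$\{\tfrac\mu2(1+\theta/n)^j:\ j=0,1,\dots\}\cap[0,1+\kappa].$$
Each candidate $s$ ranks the possible vectors $d$ by the convex function
$$g_s(d)=\sum_{i=1}^m\Big(\frac{s_i}{d_i}+\frac{d_i}{s_i}\Big).$$

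> **Algorithm 1: penalties chosen by vote.** Let $\mathcal N$ be the set of all candidates. Repeat:
>
> 1. Choose a positive $d\in\mathcal L$ such that, for every $h\in\mathcal L$, at most a fraction $\frac{n+1}{n+2}$ of the $s\in\mathcal N$ satisfy $\langle\nabla g_s(d),h\rangle<0$. Such a $d$ exists by Lemma A.2.
> 2. Solve (1) with $\rho=1$. If $\|v\|\le1/10$, return $x$.
> 3. Set $\rho=\max\{1,\|v\|/(3\sqrt m)\}$ and solve (1) again, updating $v$.
> 4. Keep only those $s\in\mathcal N$ with $\langle\nabla g_s(d),d\odot v\rangle<0$.

**Theorem 3.1 (Linear constraints).** For every admissible $F$, Algorithm 1 stops after $O(n^2\log(mW))$ solves. Its last iterate $x$ is strictly feasible, has $\mathcal G(x)\le\varepsilon$, and satisfies
$$\tfrac12s^\mu\le s(x)\le2s^\mu. \tag{2}$$

Equivalently, a budget of $K$ solves gives gap $O(m\kappa)\exp(-m^{-1}e^{cK/n^2})$ for an absolute constant $c>0$. The number of constraints enters the solve count only logarithmically. The count is therefore polynomial in $n$ even for polytopes with exponentially many facets, such as the $\ell_1$-ball. The proof is in App. B.1.

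### 3.2 Lower bounds

**Theorem 3.2 (Limits for linear constraints).**

(i) For methods that use only scalar penalties $H=\beta I$, even with $\beta$ chosen adaptively, gap $2^{-O(K)}$ is unavoidable on a rectangle in the plane.

(ii) On $\mathcal C=[-1,1]$, a method that achieves (2) with probability greater than $1/2$ for every admissible $F$ needs $\Omega(\log\log(1/\mu))$ solves as $\mu\to0$.

All lower bounds are proved in App. B.4.

## 4 Convergence for Curved Inequality Constraints

### 4.1 Quadratic constraints

**Theorem 4.1 (Convex quadratic constraints).**

(i) If every $\varphi_i$ is a convex polynomial of degree at most two, a deterministic method finds $x\in\mathcal C$ with $\mathcal G(x)\le\varepsilon$ in $O(m^5\sqrt W\log^3(mW))$ solves.

(ii) Gap $2^{-O(K^2)}$ is unavoidable on $\{(a,b):a^2/2\le b\le1\}$. Hence $\Omega(\sqrt W)$ solves are necessary.

The square root comes from balancing two costs. Locating the multipliers to relative precision $\eta$ takes about $\log(1/\eta)$ cuts. At that precision, each linearization of the constraints gains about $\log(1/\eta)$ digits, so $W/\log(1/\eta)$ linearizations are needed. App. B.2 makes this rigorous, using Theorem 3.1 as a subroutine.

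### 4.2 General constraints

**Theorem 4.2 (General convex constraints).**

(i) For any constraints as in §2, $O(nW)$ solves with $H=I$ suffice to find $x\in\mathcal C$ with $\mathcal G(x)\le\varepsilon$.

(ii) There is a $1$-strongly convex $\phi:\mathbb R\to\mathbb R$ with $2$-Lipschitz derivative such that gap $2^{-O(K)}$ is unavoidable on $\{(a,b):\phi(a)\le b\le1\}$.

Part (i) is standard. We prove it in App. B.3 because we require exact feasibility without any modulus of continuity for $F$.

## 5 Discussion

With subproblem solves as the unit of work, the dependence on the accuracy is at most $\log\log\frac1\varepsilon$ for linear constraints, essentially $\sqrt{\log(1/\varepsilon)}$ for quadratic ones, and $\log\frac1\varepsilon$ for general smooth ones. None of these bounds involves the regularity of $F$.

The results concern oracle complexity at high accuracy, and we report no experiments. Unlike the rate of ACVI, our bounds depend polynomially on $n$ or $m$. Algorithm 1 stores exponentially many candidates, and we do not claim that it runs in polynomial time. Recent progress on $\ell_\infty$ contractions (Soleymani & Farina, 2026) may help with this.

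Theorem 3.2(ii) applies to locating the central path, not to making the gap small. We leave open whether $\mathrm{poly}(m)$ solves, independent of $\varepsilon$, suffice for the gap on every polytope.

## A Additional Background

### A.1 Standard facts

We use Brouwer's theorem and its consequence that a continuous VI on a compact convex set has a solution. We also use the following facts. The first four are in Bauschke & Combettes (2017).

1. The sum of a continuous monotone map on $\mathbb R^n$ and the subdifferential of a proper closed convex function is maximal monotone.
2. A maximal monotone operator is surjective if it is strongly monotone or has bounded domain.
3. (Kirszbraun.) An $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to an $L$-Lipschitz map on $\mathbb R^n$.
4. The Douglas–Rachford map $T$ of two maximal monotone operators is firmly nonexpansive. In particular, $\langle z-Tz,z-z^\star\rangle\ge\|z-Tz\|^2$ whenever $Tz^\star=z^\star$.
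5. (Grünbaum, 1960.) A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### A.2 Existence of the central path

**Lemma A.1.** For $0<\mu\le1/m$, a central point exists and satisfies
$$\sum_i\lambda_i^\mu\le2,\qquad \frac\mu2\le s_i^\mu\le1+\kappa,\qquad \lambda_i^\mu\ge\frac\mu{1+\kappa}.$$

*Proof.* Let $B_\mu=-\mu\sum_i\log s_i$. By facts 1 and 2, $F+\partial B_\mu$ has a zero $x^\mu$. Convexity gives $\langle\nabla\varphi_i(y),y\rangle\ge1-s_i(y)$. Hence every strictly feasible $y$ satisfies
$$\sum_i\frac\mu{s_i(y)}\le\langle\nabla B_\mu(y),y\rangle+m\mu. \tag{3}$$
At $y=x^\mu$, the inner product equals $-\langle F(x^\mu),x^\mu\rangle\le-\langle F(0),x^\mu\rangle\le1$. This proves the first bound and the lower bound on $s_i^\mu$. The remaining bounds follow from $s_i\le1+\kappa$ on $\mathcal C$. ∎

### A.3 The voting lemma

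The following is a form of Greenberg's theorem. We include the proof.

**Lemma A.2.** Let $U$ be a nonempty open convex subset of a $k$-dimensional linear space. Let $g_1,\dots,g_N$ be differentiable convex functions on $U$ with compact sublevel sets. Then there is a $d\in U$ such that, for every direction $h$, at most $kN/(k+1)$ indices satisfy $\langle\nabla g_j(d),h\rangle<0$.

*Proof.* Fix $d_0\in U$. Take a compact convex $X\subset U$ whose interior contains all the sets $\{g_j\le g_j(d_0)\}$. Say that $p$ *beats* $d$ if $g_j(p)<g_j(d)$ for more than $kN/(k+1)$ indices.

Suppose every point of $X$ is beaten by a point of $X$. The sets $\{d:p\text{ beats }d\}$ then form an open cover of $X$. Take a finite subcover with a subordinate partition of unity $(\pi_p)$. By Brouwer's theorem, some $d$ equals $\sum_p\pi_p(d)p$.

By Carathéodory's theorem, this $d$ is a convex combination of at most $k+1$ points that beat it. Each of these points fails to improve fewer than $N/(k+1)$ of the functions. So some $g_j$ is strictly smaller at all of them than at $d$, contradicting convexity.

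Thus some $d\in X$ is unbeaten. Since $d_0$ does not beat it, $d$ is interior to $X$. If a direction $h$ violated the conclusion, $d+\tau h$ would beat $d$ for small $\tau>0$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 3.1: Linear constraints

#### B.1.1 Setting and notation

A solution of (1) satisfies $F(x)+A^\top\lambda=0$, with
$$s(x)=d\odot(\rho\mathbf 1+v),\qquad \lambda=\mu(\rho\mathbf 1-v)/d .$$
Any two pairs satisfying $F(x)+A^\top\lambda=0$ obey
$$\langle s(x)-s(x'),\lambda-\lambda'\rangle=\langle x-x',F(x)-F(x')\rangle\ge0. \tag{4}$$
Applying (4) to two solves with the same $d$ gives
$$\|v-v'\|\le\sqrt m\,|\rho-\rho'|. \tag{5}$$
Put $t=s^\mu/d$ and $\Sigma=\sum_i(t_i+1/t_i)\ge2m$. Applying (4) to a solve and the central point gives $\sum_i(\rho+v_i-t_i)(\rho-v_i-1/t_i)\ge0$. After expanding,
$$\sum_iv_i(t_i-1/t_i)\ \ge\ \rho\Sigma+\|v\|^2-m(\rho^2+1). \tag{6}$$

#### B.1.2 Intermediate results

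Call a candidate $s$ *good* if $|s_i/s_i^\mu-1|\le\theta$ for all $i$.

**Lemma B.1.** There are $\exp(O(n\log(mW)))$ candidates, and one of them is good.

*Proof.* The grid has $J=O(nm^{3/2}W)$ points. A candidate is determined by $n$ constraints and their slacks, so there are at most $(mJ)^n$ candidates. Since $n\le m$, this gives the count.

Let $a_i$ be the rows of $A$. Choose an $n$-element set $I$ maximizing $|\det(a_i/s_i^\mu)_{i\in I}|$. By Cramer's rule, each $a_k/s_k^\mu$ is a combination of these $n$ vectors with coefficients in $[-1,1]$.

By Lemma A.1, each $s_i^\mu$ with $i\in I$ can be rounded down to the grid with relative error at most $\theta/n$. Let $y$ be the point with these rounded slacks. Then, for every $k$,
$$|s_k(y)/s_k^\mu-1|=|\langle a_k/s_k^\mu,\,y-x^\mu\rangle|\le n\cdot\theta/n=\theta .$$
So $s(y)$ is positive and good. ∎

**Lemma B.2.** Step 4 never discards a good candidate.

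*Proof.* We first show that the vector $v$ of step 3 satisfies
$$\sum_iv_i(t_i-1/t_i)\ge\frac{\rho\Sigma}{200m},\qquad \|v\|\le4\sqrt m\,\rho. \tag{7}$$

If $\rho=1$, then $1/10<\|v\|\le3\sqrt m$. The right side of (6) is at least $\Sigma-2m+1/100$. This is at least $\Sigma/(200m)$ because $\Sigma\ge2m$.

If $\rho>1$, the vector of step 2 has norm $3\sqrt m\rho$. By (5), $2\sqrt m\rho\le\|v\|\le4\sqrt m\rho$. The right side of (6) is then at least $\rho\Sigma$. This proves (7).

Let $s$ be good and put $t'=s/d$. Then $|t_i'-t_i|\le\theta t_i$ and $|1/t_i'-1/t_i|\le2\theta/t_i$. By (7),
$$-\langle\nabla g_s(d),d\odot v\rangle=\sum_iv_i(t_i'-1/t_i')\ge\rho\Sigma\Big(\frac1{200m}-8\sqrt m\,\theta\Big)>0 .\qquad∎$$

#### B.1.3 Proving Theorem 3.1

The functions $g_s$ are convex with compact sublevel sets on $\{d\in\mathcal L:d>0\}$, and $\dim\mathcal L\le n+1$. So Lemma A.2 provides the vector in step 1.

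The direction $d\odot v=s(x)-\rho d$ lies in $\mathcal L$. Each execution of step 4 therefore multiplies $|\mathcal N|$ by at most $1-1/(n+2)$. A good candidate always remains. By Lemma B.1, the algorithm stops within $O(n^2\log(mW))$ rounds, each of at most two solves.

At termination, $\rho=1$ and $\|v\|\le1/10$. Hence $s(x)>0$, $\lambda>0$, and $s_i(x)\lambda_i=\mu(1-v_i^2)\le\mu$. For every $z\in\mathcal C$,
$$\langle F(x),x-z\rangle=\langle\lambda,s(x)-s(z)\rangle\le m\mu=\varepsilon .$$

To prove (2), put $u_i=\sqrt{t_i}-1/\sqrt{t_i}$. Then $\|u\|^2=\Sigma-2m$ and $|t_i-1/t_i|\le u_i^2+2|u_i|$. Inequality (6) gives $\|u\|^2\le\frac1{10}\|u\|^2+\frac15\|u\|$, so $\|u\|\le2/9$. It follows that $t_i\in[4/5,5/4]$. Therefore $s_i(x)/s_i^\mu=(1+v_i)/t_i\in[1/2,2]$. ∎

### B.2 Proof of Theorem 4.1(i): Quadratic constraints

#### B.2.1 Setting and notation

Append the redundant constraint $\|x\|^2-1\le0$ and count it in $m$. Set $\mu=\varepsilon/(2m)$ and $\tau=10^{-4}\mu$.

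The outer loop in App. B.2.3 guesses a multiplier vector $\bar\lambda\in[\mu/(1+\kappa),2]^m$. Fix such a guess and replace each $\varphi_i$ by $\bar\lambda_i\varphi_i$. The guess becomes $\mathbf 1$, and the central multiplier becomes $t=\lambda^\mu/\bar\lambda$.

Let $Q_i=\nabla^2\varphi_i$ and $Q=\sum_iQ_i$. Because of the appended constraint, $e^{-O(W)}I\preceq Q\preceq e^{O(W)}I$. For $\lambda>0$, one solve gives the solution $x(\lambda)$ of $F(x)+\sum_i\lambda_i\nabla\varphi_i(x)=0$. By strong monotonicity, it depends continuously on $\lambda$.

A *trial* is a triple $(x,\lambda,\sigma)$ with $\lambda\in[\frac12,\frac32]^m$ and $\sigma\ge0$ such that
$$\langle F(x),z-x\rangle+\langle\lambda,\varphi(z)-\varphi(x)\rangle\ge\tfrac14\|z-x\|_Q^2-\sigma\qquad\forall z\in\mathbb R^n. \tag{8}$$
For example, $(x(\lambda),\lambda,0)$ is a trial for each $\lambda$ in this cube.

Given a *level* $\rho\in[\mu,e^{O(W)}]$, let $R(\lambda)=\rho(\lambda-\mathbf 1)-\mu\mathbf 1$. Associate with a trial its residual, its defect, and an affine function:
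$$r=\varphi(x)-R(\lambda),\qquad \Delta=\sigma+\|r\|_1,\qquad \psi(\nu)=\sigma+\langle r,\nu-\lambda\rangle .$$
A *root* is a trial with defect zero. Adding (8) for two trials, each evaluated at the other's point, and using monotonicity gives
$$\tfrac12\|x-x'\|_Q^2+\rho\|\lambda-\lambda'\|^2\le\psi(\lambda')+\psi'(\lambda)\le\Delta+\Delta'. \tag{9}$$
Finally, fix $\eta=e^{-\sqrt W}/400$.

#### B.2.2 Intermediate results

**Lemma B.3 (Local step).** Let $c\in[\frac23,\frac43]^m$ and $\mathcal B=c+[-\eta,\eta]^m$. Given $y$ with $\|y\|\le e^{O(W)}$ and a tolerance $\zeta\ge e^{-O(W)}$, one can find, in $O(m^2\log(mW))$ solves, a trial with
$$\max_{\mathcal B}\psi\le\eta\|x-y\|_Q^2+\zeta,\qquad \|x\|_Q\le M+4\eta\|y\|_Q .$$
Here $M=e^{O(W)}$ does not depend on $y$.

*Proof.* Let $J$ be the Jacobian of $\varphi$ at $y$. Put $\hat\varphi(x)=\varphi(y)+J(x-y)$ and $\lambda^-=c-\eta\mathbf 1$. For $\lambda\in\mathbb R^m$, let $\hat x(\lambda)$ solve
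$$F(x)+\sum_i\lambda_i^-\nabla\varphi_i(x)+J^\top(\lambda-\lambda^-)=0. \tag{10}$$
The first two terms form a strongly monotone map. Hence $\Phi(\lambda)=R(\lambda)-\hat\varphi(\hat x(\lambda))$ is continuous and monotone on $\mathbb R^m$.

One solve for $\Phi$ costs one solve for $F$. Indeed, $\Phi(\lambda)+H\lambda=g$ expresses $\lambda$ as an affine function of $x$. Substituting it into (10) gives (Sub) with the matrix $\sum_i\lambda_i^-Q_i+J^\top(\rho I+H)^{-1}J\succ0$.

For $\lambda\in\mathcal B$, take the inner product of (10) with $x=\hat x(\lambda)$. Use $\langle F(x),x\rangle\ge-\|x\|$, $\lambda^-\ge\frac12\mathbf 1$ and $0\le\lambda-\lambda^-\le2\eta\mathbf 1$. This gives
$$\tfrac12\|x\|_Q^2\le e^{O(W)}\|x\|_Q+2\eta\|y\|_Q\|x\|_Q,$$
which is the second claim. It also shows that $\|\Phi(c)\|\le e^{O(W)}$.

After normalization, Theorem 3.1 therefore applies to $\Phi$ on $\mathcal B$ at the stated cost. It returns $\lambda\in\mathcal B$ and $x=\hat x(\lambda)$ with $\langle\Phi(\lambda),\lambda-\nu\rangle\le\zeta$ for all $\nu\in\mathcal B$.

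Put $E_i=\varphi_i(x)-\hat\varphi_i(x)=\frac12\|x-y\|_{Q_i}^2$ and $\sigma=\langle\lambda-\lambda^-,E\rangle$. By (10),
$$\langle F(x),z-x\rangle=-\langle\lambda^-,\varphi(z)-\varphi(x)\rangle+\tfrac12\sum_i\lambda_i^-\|z-x\|_{Q_i}^2-\langle\lambda-\lambda^-,\hat\varphi(z)-\hat\varphi(x)\rangle .$$
Since $\hat\varphi(z)\le\varphi(z)$, this implies (8). Finally, $r=E-\Phi(\lambda)$. So for $\nu\in\mathcal B$,
$$\psi(\nu)=\langle E,\nu-\lambda^-\rangle+\langle\Phi(\lambda),\lambda-\nu\rangle\le\eta\|x-y\|_Q^2+\zeta .\qquad∎$$

The same estimate gives $\|x(\mathbf 1)\|_Q\le M$. Below, $y$ is always $x(\mathbf 1)$ or the output of an earlier local step. Thus $\|y\|_Q\le2M$ throughout.

**Lemma B.4 (Improve or cut).** Suppose we hold a trial with defect $\ell>\tau$, and let $c\in[\frac23,\frac43]^m$. Three local steps produce one of the following:

- a trial with defect at most $\eta\ell$;
- a vector $r\ne0$ such that $\langle r,\lambda^\circ-c\rangle\ge\frac\eta2\|r\|_1$ for the multiplier $\lambda^\circ$ of any root.

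*Proof.* Let $x^0$ be the point of the given trial, and put $\zeta=\eta^3\ell$. For $j=1,2,3$, apply Lemma B.3 with $y=x^{j-1}$ to obtain a trial with point $x^j$. Write $b_j=\max_{\mathcal B}\psi^j$, so that $b_j\ge\sigma^j\ge0$. Let $\Delta,r,\sigma,\psi$ refer to the third trial.

For $j=2,3$, Lemma B.3 and (9) give $b_j\le2\eta(b_j+b_{j-1})+\zeta$. Hence $b_j\le3\eta b_{j-1}+2\zeta$, and so
$$b_3\le9\eta^2b_1+3\zeta .$$
By (9) again,
$$\|x^1-x^0\|_Q^2\le2\|x^0-x^3\|_Q^2+2\|x^3-x^1\|_Q^2\le4(\ell+\Delta)+4(b_1+b_3).$$
Inserting this into Lemma B.3 gives $b_1\le5\eta(\ell+\Delta)+2\zeta$. Consequently $b_3\le50\eta^3(\ell+\Delta)$.

If $\Delta\le\eta\ell$, the first outcome holds. Otherwise $b_3\le100\eta^2\Delta\le\eta\Delta/4$. Since $\sigma\le b_3$, we get $\|r\|_1\ge\Delta/2>0$. Therefore
$$\psi(c)=b_3-\eta\|r\|_1\le-\tfrac\eta2\|r\|_1 .$$
For a root, (9) gives $\psi(\lambda^\circ)\ge0$. Subtracting the two inequalities gives the second outcome. ∎

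**Lemma B.5 (Solving one level).** There is a procedure that uses $O(m^3\sqrt W\log(mW))$ solves and either returns a trial with defect at most $\tau$ or fails. It does not fail if a root with $\|\lambda^\circ-\mathbf 1\|\le1/4$ exists.

*Proof.* Start with the polytope $P=[\frac23,\frac43]^m$ and the trial $(x(\mathbf 1),\mathbf 1,0)$. Its defect $\ell_0\le e^{O(W)}$ does not depend on $\rho$.

While the defect exceeds $\tau$, apply Lemma B.4 at the centroid $c$ of $P$. In the first outcome, replace the trial. In the second, intersect $P$ with $\{\nu:\langle r,\nu-c\rangle\ge0\}$. Declare failure after $\lceil3m\log(1/\eta)\rceil$ cuts.

There are $O(W/\log(1/\eta))=O(\sqrt W)$ replacements and $O(m\sqrt W)$ cuts, which gives the cost. If the stated root exists, $P$ always contains $\lambda^\circ+[-\eta/2,\eta/2]^m$, of volume $\eta^m$. Grünbaum's theorem then rules out failure. ∎

**Lemma B.6 (Testing a guess).** With $O(\log W)$ calls to Lemma B.5, one finds either $x\in\mathcal C$ with $\mathcal G(x)\le\varepsilon$, or a vector $h$ with
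$$\|h\|_\infty\le\tfrac14,\qquad \langle h,t-\mathbf 1\rangle\ge\tfrac1{2000}.$$

*Proof.* Call a level *accepted* if Lemma B.5 returns a trial for which $w=\lambda-\mathbf 1$ has norm at most $1/10$.

*A criterion for acceptance.* At any level, let $\lambda'$ solve the VI for the continuous map $\nu\mapsto R(\nu)-\varphi(x(\nu))$ on $[\frac12,\frac32]^m$. The trial $(x(\lambda'),\lambda',0)$ has $\psi'\le0$ on this cube. Suppose $\|\lambda'-\mathbf 1\|\le0.09$. Then $\lambda'$ is interior, so this trial is a root and Lemma B.5 succeeds. By (9), the returned multiplier is within $\sqrt{\tau/\mu}=0.01$ of $\lambda'$. Thus the level is accepted.

Comparing $\lambda'$ with the initial trial in (9) gives $\rho\|\lambda'-\mathbf 1\|^2\le\ell_0$. So every level $\rho\ge10^4\ell_0$ is accepted.

*Case 1: the level $\mu$ is accepted.* Then $s(x)=\mu(\mathbf 1-w)-r>0$. By (8), every $z\in\mathcal C$ satisfies
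$$\langle F(x),x-z\rangle\le\langle\lambda,s(x)\rangle+\sigma\le m\mu+2\tau\le\varepsilon .$$

*Case 2: the level $\mu$ is rejected.* Bisect over the $O(W)$ levels $2^j\mu$, keeping a rejected lower end and an accepted upper end. This finds an accepted $\rho\ge2\mu$ such that $\rho/2$ is rejected.

View the accepted trial at level $\rho/2$, where its residual is $r+\frac\rho2w$. Let $\lambda'$ be the VI solution at level $\rho/2$. Then (9) gives
$$\|\lambda-\lambda'\|^2\le10^{-4}+\|w\|\,\|\lambda-\lambda'\| .$$
Hence $\|\lambda'-\mathbf 1\|\le2\|w\|+0.01$. Since $\rho/2$ is rejected, the criterion above forces $\|w\|>1/25$.

By convexity, the central pair $(x^\mu,t)$ satisfies (8) with zero on the right, and $\varphi(x^\mu)=-\mu/t$. Adding this to (8) for the accepted trial gives
$$\langle\varphi(x)+\mu/t,\ t-\lambda\rangle\ge-\sigma .$$
Also $\langle\mu/\lambda-\mu/t,\,t-\lambda\rangle\ge0$. So the vector
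$$h=\frac{\varphi(x)+\mu/\lambda}{\rho}=w\odot\Big(\mathbf 1-\frac{\mu}{\rho\lambda}\Big)+\frac r\rho$$
satisfies $\langle h,t-\lambda\rangle\ge-\sigma/\rho$. The entries of $\mathbf 1-\mu/(\rho\lambda)$ lie in $[4/9,1]$. Therefore $\|h\|_\infty\le1/4$, and
$$\langle h,t-\mathbf 1\rangle=\langle h,t-\lambda\rangle+\langle h,w\rangle\ge\tfrac49\|w\|^2-\tau/\rho>\tfrac1{2000}.\qquad∎$$

#### B.2.3 Proving Theorem 4.1(i)

Put $\vartheta=1/(2000m)$. Take as candidates the vectors whose entries lie in the geometric grid of ratio $1+\vartheta$ on $[\mu/(1+\kappa),2]$, starting at the left endpoint. There are $(O(mW))^m$ of them. By Lemma A.1, one candidate $\nu^\star$ satisfies $|\nu_i^\star/\lambda_i^\mu-1|\le\vartheta$ for all $i$.

In each round, apply Lemma A.2 to the functions $\|\cdot-\nu\|^2$ of the remaining candidates $\nu$. This gives a point $\bar\lambda$ such that every open halfspace with $\bar\lambda$ on its boundary contains at most a fraction $m/(m+1)$ of them. In particular, $\bar\lambda$ lies in their convex hull, so it is a valid guess.

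Apply Lemma B.6 to this guess. If it returns a point, stop. Otherwise keep the candidates satisfying
$$\langle h+\vartheta\mathbf 1,\ \nu/\bar\lambda-\mathbf 1\rangle>0 .$$
At $\nu=\lambda^\mu$, the left side is at least $\frac1{2000}-m\vartheta+\vartheta\sum_it_i=\vartheta\sum_it_i$. Replacing $\lambda^\mu$ by $\nu^\star$ changes it by at most $\frac12\vartheta\sum_it_i$. Hence $\nu^\star$ always survives.

There are therefore $O(m^2\log(mW))$ rounds. Each costs $O(m^3\sqrt W\log^2(mW))$ solves. ∎

### B.3 Proof of Theorem 4.2(i): General constraints

Set $\mu=\varepsilon/(2m)$ and $\xi=\mu/(8\kappa^2)$. Given $z$, perform the two ACVI updates with unit penalty:
$$F(x)+x=z,\qquad \nabla B_\mu(y)+y=2x-z .$$
Only the first involves $F$. The Douglas–Rachford map $z\mapsto z+y-x$ fixes $z^\mu=x^\mu+F(x^\mu)$, and $\|z^\mu\|\le1+2\kappa$ by Lemma A.1.

By fact 4, $\langle x-y,z-z^\mu\rangle\ge\|x-y\|^2$. So whenever $\|x-y\|>\xi$, we obtain a halfspace through $z$ that contains the ball of radius $\xi$ about $z^\mu$. Start from the ball of radius $4\kappa$ and always cut at the centroid. By fact 5, we reach $\|x-y\|\le\xi$ within $O(nW)$ solves.

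At that point $\|F(x)\|=\|z-x\|\le5\kappa$. Since $F(x)+\nabla B_\mu(y)=x-y$, we also have $\|\nabla B_\mu(y)\|\le6\kappa$. By (3), $s_i(y)\ge\mu/(7\kappa)>\kappa\xi$. The segment from $y$ to $x$ therefore cannot leave $\mathcal C$. For every $u\in\mathcal C$,
$$\langle F(x),x-u\rangle=\langle F(x),x-y\rangle+\langle x-y,y-u\rangle+\langle\nabla B_\mu(y),u-y\rangle\le5\kappa\xi+2\xi+m\mu\le\varepsilon .\qquad∎$$

### B.4 Proofs of the lower bounds

#### B.4.1 Setting and notation

For $p=(x,f)\in\mathbb R^n\times\mathbb R^n$, let $q(p)=\langle x,f\rangle$. A *frame* of size $\gamma>0$ is an affine coordinate system $p\leftrightarrow(u,v)\in\mathbb R^n\times\mathbb R^n$ in which
$$q(p-p')=\gamma\big(\|u-u'\|^2-\|v-v'\|^2\big).$$
Its *diamond* is the open set $\{\|u\|+\|v\|<1\}$. Its *disk* is $\{\|u\|\le1,\ v=0\}$, and its *center* is the point $u=v=0$.

Call a set *firm* if, for some $\alpha>0$, all its points satisfy $q(p-p')\ge\alpha\|p-p'\|^2$. In any frame, the firm sets are exactly the graphs of partially defined maps $u\mapsto v$ with Lipschitz constant less than one.

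By Kirszbraun's theorem, a firm set extends to such a graph over all $u$, which we call *complete*. A complete firm set is maximal monotone, and hence complete in every frame. Applying fact 2 to its inverse shows that it is the graph of a Lipschitz, strongly monotone map $F:\mathbb R^n\to\mathbb R^n$.

A solve intersects this graph with the $n$-dimensional affine space $\{f+Hx=g\}$. We call this space a *query*. We treat the output $\hat x$ as one more query, $\{x=\hat x\}$.

#### B.4.2 Intermediate results

**Lemma B.7 (Nested diamonds).** Let $N=8(K+1)$. Consider a tree of diamonds of depth $N$ in which every internal node has these properties:

- it has at most four children;
- the closure of each child lies inside it;
- no allowed query meets all its children.

For every randomized method making $K$ solves, there are a branch $\mathcal D_0\supset\dots\supset\mathcal D_N$ and a Lipschitz monotone $F$ such that:

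(a) the graph of $F$ contains the disk of $\mathcal D_N$, and outside $\mathcal D_0$ it agrees with the graph of a fixed affine map;

(b) with probability at least $1/2$, the output satisfies $(\hat x,F(\hat x))\notin\mathcal D_{N-1}$.

Suppose further that the center $(x_c,f_c)$ of $\mathcal D_N$ has $x_c\in\mathcal C$ and $\langle f_c,x-x_c\rangle\ge0$ for all $x\in\mathcal C$. Then in event (b), either $\hat x\notin\mathcal C$ or $\mathcal G(\hat x)$ is at least the size of $\mathcal D_N$.

*Proof.* *Construction.* For each branch, we build complete firm sets $\Gamma_j$ such that $\Gamma_j$ contains the disk of $\mathcal D_j$ and depends only on $\mathcal D_0,\dots,\mathcal D_j$. Let $\Gamma_0=\{v=0\}$ in the root frame.

In the frame of $\mathcal D_j$, the set $\Gamma_j$ is a graph with some Lipschitz constant $L<1$. Its part outside $\mathcal D_j$ lies over $\|u\|\ge1$, where
$$\|v\|\le L(\|u\|-1). \tag{11}$$
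The points $(u',v')$ of the next disk satisfy $\|u'\|+\|v'\|\le\omega$ for some $\omega<1$. Hence
$$\|v-v'\|\le L(\|u\|-1)+\omega(1-\|u'\|)\le\max\{L,\omega\}\,\|u-u'\| .$$
The union of $\Gamma_j\setminus\mathcal D_j$ and the disk of $\mathcal D_{j+1}$ is therefore firm. Let $\Gamma_{j+1}$ be a complete firm extension of it.

This extension has $v=0$ on $\|u\|=1$, so its part over $\|u\|<1$ lies inside $\mathcal D_j$. Thus it agrees with $\Gamma_j$ outside $\mathcal D_j$. By induction,
$$\Gamma_N\setminus\mathcal D_j=\Gamma_j\setminus\mathcal D_j\qquad(0\le j\le N). \tag{12}$$
Let $F$ have graph $\Gamma_N$. This proves (a).

*Information.* Choose the branch by picking each child uniformly at random. At each query, reveal further diamonds one at a time, until a newly revealed one misses the query or the branch ends. By (12), the answer is then determined by the revealed diamonds.

Each new diamond misses the query with conditional probability at least $1/4$. So the $K+1$ queries reveal at most $4(K+1)=N/2$ diamonds in expectation. By Markov's inequality, with probability at least $1/2$ fewer than $N$ are revealed. In that case the output query misses $\mathcal D_{N-1}$. Averaging gives a fixed branch for which (b) holds.

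*Gap.* In event (b), let $(u,v)$ be the coordinates of $(\hat x,F(\hat x))$ in the last frame, whose size is $\gamma$. Then $\|u\|\ge1$, and (11) gives $\|u\|^2-\|v\|^2\ge1$. If $\hat x\in\mathcal C$, then
$$\mathcal G(\hat x)\ge\langle F(\hat x),\hat x-x_c\rangle\ge\langle F(\hat x)-f_c,\hat x-x_c\rangle\ge\gamma .\qquad∎$$

By (a), the value of $F$ at any fixed point is bounded in terms of the root frame alone. This justifies the normalization described in §2.

**A family of planar trees.** Let $\phi$ be convex with $2$-Lipschitz derivative and $\phi(0)=\phi'(0)=0$. Given parameters $(a,\lambda,\delta,\eta)$, put $k=\phi'(a)$, $X=u+v$ and $Y=u-v$. Define coordinates by
$$x=(a,\phi(a))+\big(\delta X_1,\ k\delta X_1+\delta^2X_2/\eta\big),\qquad f=\lambda(-k,1)+\big(\delta Y_1-k\eta Y_2,\ \eta Y_2\big).$$
This is a frame of size $\delta^2$. For $\lambda\ge0$, its center satisfies $\langle f_c,x-x_c\rangle\ge0$ on the epigraph of $\phi$. On the closure of its diamond, all $|X_i|,|Y_i|\le1$. Conversely, a point with all $|X_i|,|Y_i|\le1/3$ lies in the diamond.

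Let $c>0$ be a small absolute constant. The root has parameters $(0,1,1,1)$. The four children of a node have
$$(a',\lambda')=(a\pm\delta/10,\ \lambda)\quad\text{or}\quad(a,\ \lambda\pm\eta/10),\qquad \eta'=c\eta .$$
We use one of two schedules for $\delta$:

- **Schedule I:** $\delta'=c\delta$. Then $\delta=\eta$ throughout, and the size at depth $N$ is $c^{2N}$.
- **Schedule II:** $\delta'=c\delta\sqrt\eta$. The size at depth $N$ is $c^{2N+N(N-1)/2}$.

Under both, $|a|\le1/5$ and $|\lambda-1|\le1/5$ at every node. Write $k'=\phi'(a')$, so that $|k'-k|\le\delta/5$.

A point in the closure of a child, with coordinates $X',Y'$ there, has the following coordinates in the parent:
$$X_1=\frac{a'-a}\delta+O(c),\qquad Y_1=-\lambda\frac{k'-k}\delta+O(c),\qquad Y_2=\frac{\lambda'-\lambda}\eta+O(c),$$
$$\frac{X_2}\eta=\frac{\phi(a')-\phi(a)-k(a'-a)}{\delta^2}+O(c)+\frac{\delta'^2}{\delta^2\eta'}X_2'. \tag{13}$$
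The implied constants are absolute. The last coefficient is $c/\eta$ under Schedule I and $c$ under Schedule II. So under either schedule, $X_1,X_2,Y_1,Y_2$ are all at most $0.24+O(c)$ in absolute value. For small $c$, each child's closure therefore lies inside its parent.

It remains to check, in each case, that no allowed query meets all the children.

#### B.4.3 Proving Theorems 3.2, 4.1(ii) and 4.2(ii)

**Theorem 3.2(i).** Take $\phi=0$, $\mathcal C=[-1,1]\times[0,1]$ and Schedule I. Points of the first two children differ by $(1/5+O(c))\delta$ in $x$ and by $O(c\delta)$ in $f$. A query $\{f+\beta x=g\}$ that meets both must have $\beta<1$. For the other two children the roles of $x$ and $f$ are reversed, which forces $\beta>1$. An output query cannot meet both of the first two children. Lemma B.7 gives gap $c^{2N}=2^{-O(K)}$. ∎

**Theorem 3.2(ii).** Translate $\mathcal C$ to $[0,2]$. In dimension one, every open axis-parallel rectangle is a diamond whose disk is its rising diagonal. To an interval $[\alpha,\beta]$, associate the rectangle
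$$(e^\alpha,e^\beta)\times(\mu e^{-\beta},\mu e^{-\alpha}).$$
The root interval is $[\log\mu,0]$. This gives $F(1)=1$, so the instances are normalized. The children of an interval are the second, fourth and sixth of its seven equal parts. Suppose $\log(1/\mu)\ge7^N$, so that every interval in the tree has length at least one.

Suppose points $p_j=(x_j,f_j)$ from the three children, taken in order, were collinear. Then $p_2=(1-\omega)p_1+\omega p_3$ for some $\omega\in(0,1)$. This gives $\omega\le x_2/x_3\le1/e$ and $1-\omega\le f_2/f_1\le1/e$, which is impossible. So Lemma B.7 applies.

The central point solves $xF(x)=\mu\,(1-x/(2-x))$. On the $x$-range of $\mathcal D_N$ we have $x\le1/e$, so the right side lies in $[\mu/2,\mu]$. The left side is at most $\mu/e$ at one end of the last diagonal and at least $e\mu$ at the other. Hence $x^\mu$ lies in the $x$-range of $\mathcal D_N$.

By (12), the increasing graph of $F$ passes through both ends of the diagonal of $\mathcal D_{N-1}$. In event (b), $\hat x$ is therefore outside the $x$-range of $\mathcal D_{N-1}$. Thus $\hat x\le x^\mu/e$ or $\hat x\ge e\,x^\mu$, which violates (2).

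Success with probability greater than $1/2$ consequently requires $7^{8(K+1)}>\log(1/\mu)$. ∎

**Theorem 4.1(ii).** Take $\phi(a)=a^2/2$ and Schedule II. By (13), the affine map $p\mapsto(X_1,X_2/\eta,Y_2)$ sends the four children to within $O(c)$ of
$$\big(\pm\tfrac1{10},\ \tfrac1{200},\ 0\big),\qquad\big(0,\ 0,\ \pm\tfrac1{10}\big).$$
These four points are affinely independent. For small $c$, any four points taken one from each child are therefore affinely independent. No two-dimensional query can contain them all. Lemma B.7 gives gap $c^{2N+N(N-1)/2}=2^{-O(K^2)}$. ∎

**Theorem 4.2(ii).** Use Schedule I. The abscissas $a$ in the tree do not depend on $\phi$. Give each abscissa at depth $j$ the interval of radius $c^j/5$ around it. For small $c$, each interval contains three disjoint child intervals, and the points lying in infinitely many intervals form a null set.

Define $\phi''$ almost everywhere as follows. At a point $z$, let $a$ be the midpoint of the deepest interval containing $z$. Put $\phi''(z)=1$ if $z<a$ and $\phi''(z)=2$ if $z>a$. Outside the root interval, put $\phi''=1$. Integrating twice gives a single function $\phi$, independent of $K$, that is $1$-strongly convex with $2$-Lipschitz derivative.

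The child intervals of a node have total length $O(c\delta)$. Hence, at every node,
$$\phi'(a+\tfrac\delta{10})-\phi'(a)=\big(\tfrac2{10}+O(c)\big)\delta,\qquad \phi'(a)-\phi'(a-\tfrac\delta{10})=\big(\tfrac1{10}+O(c)\big)\delta .$$
By (13), the affine map $p\mapsto10\,(X_1,Y_1/\lambda,Y_2)$ sends the four children to within $O(c)$ of
$$(1,-2,0),\qquad(-1,1,0),\qquad(0,0,\pm1).$$
These points are affinely independent, so for small $c$ no query meets all four children. Lemma B.7 gives gap $c^{2N}=2^{-O(K)}$. ∎
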